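# The Exact Loss of Convexity in Monte Carlo Methods for Chance-Constrained System Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex chance-constraint set becomes non-convex when the posterior is replaced by $N$ Monte Carlo samples, and this has been offered as a reason to prefer variational Bayes. We determine how much convexity is lost. For a linear constraint in any dimension $d\ge2$, under regularity conditions, the distance between the sampled feasible set and its convex hull is asymptotic to an explicit constant times $(\log N/N)^{2/3}$. Kernel smoothing restores exact convexity at a sharp, explicit bandwidth of order $(\log N/N)^{1/3}$. Both results hold for Markov chain samplers, and the constants depend on the sampler only through its rejection probability. For independent samples, we also find the limiting distribution of the local optima of the unsmoothed problem.

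## 1 Introduction

Suppose that a design $x\in\mathbb R^d$, $d\ge2$, must satisfy $\xi\cdot x\le1$ for an unknown parameter $\xi\in\mathbb R^d$. Given a posterior $\Pi$ for $\xi$, a cost $J$ and a confidence level $\beta\in(0,1)$, the Bayesian chance-constrained program is

$$\text{minimize } J(x)\quad\text{s.t.}\quad G(x):=\Pi(\xi\cdot x\le1)\ge\beta. \tag{BCCP}$$

When $\Pi$ is available only through samples $\xi_1,\dots,\xi_N$, one solves instead

$$\text{minimize } J(x)\quad\text{s.t.}\quad G_N(x):=\frac1N\sum_{i=1}^N\mathbb I\{\xi_i\cdot x\le1\}\ge\beta. \tag{MCCP}$$

Write $F$ and $F_N$ for the two feasible sets. Jaiswal, Honnappa and Rao (2020, 2021) plot them for a Gaussian posterior and a Metropolis–Hastings sampler. There $F$ is an ellipse, $F_N$ is visibly non-convex, and the mean-field variational Bayes (VB) set is convex but can contain infeasible designs. They use the loss of convexity to motivate VB.

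In this paper we ask: *how non-convex is $F_N$, and which property of the sampler determines this?* We find the exact asymptotic depth of its deepest dent, and the exact amount of smoothing that removes all the dents. That smoothing moves the set by $o(N^{-1/2})$, so a sampling method can retain convexity at a cost negligible beside its Monte Carlo error. The dents are deepened by rejected proposals, while the mixing rate does not enter the limit. Joint constraints and growing dimension are left for future work.

## 2 Monte Carlo for Chance-Constrained System Design

The data, and hence $\Pi$, are fixed throughout, and $N\to\infty$. The set $F$ is often convex, for instance when $\Pi$ is symmetric and log-concave and $\beta>1/2$ (Lagoa et al., 2005). Even then, (MCCP) presents two difficulties.

1. *Non-convexity.* Consistency and feasibility of sample approximations are well understood (Luedtke and Ahmed, 2008). The polar of $F_N$ is an empirical Tukey depth region, which for independent samples converges at rate $N^{-1/2}$ (Nolan, 1992; Brunel, 2019). Such results bound the non-convexity of $F_N$ only by the full sampling error.

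2. *Local optima.* The dents create artificial local optima. Clarkson (1993) bounded their number, and Gärtner and Welzl (2001) counted them in non-degenerate problems. These counts do not locate them.

A common remedy is smoothing (Gaivoronski and Pflug, 2005; Peña-Ordieres et al., 2020). Let $k$ be an even $C^1$ probability density supported in $[-1,1]$, with $k'$ Lipschitz, and let $K$ be its distribution function. The smoothed program is

$$\text{minimize } J(x)\quad\text{s.t.}\quad G_{N,\varepsilon}(x):=\frac1N\sum_{i=1}^NK\Big(\frac{1-\xi_i\cdot x}{\varepsilon}\Big)\ge\beta, \tag{SMCCP}$$

with feasible set $F_{N,\varepsilon}$. Peña-Ordieres et al. (2020) prove consistency and feasibility results for this program and illustrate the removal of dents numerically. Those results do not determine when $F_{N,\varepsilon}$ is convex.

Our questions have one-dimensional relatives. The order $(\log N/N)^{2/3}$ is familiar from the distance between a cumulative process and its concave majorant (Kiefer and Wolfowitz, 1976; Durot and Tocquet, 2003). Critical bandwidths for unimodality were studied by Silverman (1981) and Mammen et al. (1992).

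### 2.1 Theoretical properties of (MCCP) and (SMCCP)

The samples form a Markov chain that stays at its current state $\xi$ with probability $r(\xi)$. For Metropolis–Hastings, $r$ is the rejection probability, and for independent samples $r=0$. Put

$$h=\Big(\frac{\log N}{N}\Big)^{1/3},\qquad w=\frac{1+r}{1-r}.$$

The weight $w$ appears in the pointwise variance of Metropolis–Hastings density estimates (Sköld and Roberts, 2003).

For $x\neq0$, let $\nu_x=p\,d\sigma/|x|$ on the hyperplane $\{\xi:\xi\cdot x=1\}$, where $p$ is the posterior density and $\sigma$ is surface measure. Define

$$A(x,u)=-u^T\nabla^2G(x)u,\qquad M_j(x,u)=\int|u\cdot\xi|^j\,w(\xi)\,\nu_x(d\xi).$$

Let $T$ be the set of pairs $(x,u)$ with $x\in\partial F$ and $u$ a unit tangent vector at $x$. Write $\mathbb D(U,V)=\sup_{x\in U}\operatorname{dist}(x,V)$, and let $\mathbb H$ be the Hausdorff distance.

The results hold under Assumptions C.1 and C.2, which are stated with the proofs in Appendix C. In brief, $p$ is smooth and light-tailed, $F$ is bounded with positive curvature, and the chain has a spectral gap and makes diffuse moves.

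**Proposition 2.1.** *Let*

$$\kappa(x,u)=\left(\frac{3(d-1)^2}{128}\,\frac{M_1(x,u)^2}{A(x,u)}\right)^{1/3}.$$

*Then, in probability,*

$$\frac{\mathbb D(\operatorname{conv}F_N,F_N)}{h^2}\to\max_{T}\frac{\kappa(x,u)}{|\nabla G(x)|},\qquad \sup_{x\in\operatorname{conv}F_N}\frac{\beta-G_N(x)}{h^2}\to\max_T\kappa(x,u).$$

The second limit gives the largest loss of sample confidence caused by averaging feasible designs. The next result identifies the smoothing that eliminates this loss.

**Proposition 2.2.** *Let $\varepsilon=\tau h$ with $\tau>0$ fixed, and put*

$$\tau_*=\left(\frac{2(d-1)}{3}\,\|k'\|_2^2\,\max_T\frac{M_4(x,u)}{A(x,u)^2}\right)^{1/3}.$$

*The probability that $F_{N,\varepsilon}$ is convex tends to $1$ if $\tau>\tau_*$, and to $0$ if $\tau<\tau_*$. In both cases $\mathbb H(F_{N,\varepsilon},F_N)=O_P(h^2)$.*

Finally, the dents matter even though they are shallow.

**Proposition 2.3.** *Suppose that the samples are independent draws from $\Pi$, and that $J(x)=-\gamma\cdot x$ with $\gamma\ne0$. Define*

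$$\rho(x)=\frac1{d!}\int|\det(\zeta_1,\dots,\zeta_d)|\;\mathbb I\{\gamma\in\operatorname{cone}(\zeta_1,\dots,\zeta_d)\}\prod_{i=1}^d\nu_x(d\zeta_i).$$

*For every closed convex cone $\mathcal C$, almost surely,*

$$\frac{\#\{\text{local minimizers of (MCCP) in }\mathcal C\}}{N^{d-1}}\to\int_{\partial F\cap\mathcal C}\frac{\rho}{|\nabla G|}\,d\sigma .$$

*Moreover, $\rho(x)>0$ exactly when $\gamma\cdot x>0$.*

Thus the local minimizers spread over the whole part of $\partial F$ that improves on the design $x=0$. When $\tau>\tau_*$, with probability tending to one, every local minimizer of (SMCCP) for this cost is global.

## A A Gaussian Design Problem

Let $\Pi=\mathcal N(0,\Sigma)$, as in the example of Jaiswal et al. (2020). Let $\beta>1/2$ and $z=\Phi^{-1}(\beta)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density.

Random-walk Metropolis with non-degenerate Gaussian increments is geometrically ergodic for this target (Jarner and Hansen, 2000). It therefore has a spectral gap (Roberts and Rosenthal, 1997), and its continuous rejection probability is bounded away from one (Roberts and Tweedie, 1996). Hence it satisfies Assumption C.2.

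For $\Sigma=I$ and constant $r$, every $(x,u)\in T$ has

$$|x|=1/z,\quad |\nabla G|=z^2\phi(z),\quad A=z^3\phi(z),\quad M_1=wz\phi(z)\sqrt{2/\pi},\quad M_4=3wz\phi(z).$$

By linear invariance, for every $\Sigma$,

$$\kappa^3=\frac{3(d-1)^2w^2\phi(z)}{64\pi z},\qquad \tau_*^3=\frac{2(d-1)\,w\,\|k'\|_2^2}{z^5\phi(z)}.$$

Take $d=2$, $\beta=0.9$, $r=0$ and $k(t)=\frac{15}{16}(1-t^2)_+^2$, for which $\|k'\|_2^2=15/7$. Then $\kappa\approx0.127$ and $\tau_*\approx1.92$. The same constants hold for the autoregressive sampler $\xi_{i+1}=a\xi_i+\sqrt{1-a^2}\,\mathcal N(0,\Sigma)$, however close the fixed number $a\in(0,1)$ is to one.

For $d=2$ and $\Sigma=I$, Proposition 2.3 gives the intensity $\phi(z)\phi(z\tan\psi)\,d\psi$ for the angle $\psi\in(-\pi/2,\pi/2)$ between a local minimizer and $\gamma$. Such a minimizer attains, in the limit, the fraction $\cos\psi$ of the optimal value.

## B Other Convex Approximations of (BCCP)

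Consider a centred bivariate Gaussian posterior with unit variances and correlation $a\ne0$. Its mean-field approximation is $\mathcal N(0,(1-a^2)I)$, so VB replaces the ellipse $F$ by a disc. The conditional value-at-risk approximation (Nemirovski and Shapiro, 2006) replaces $z$ by the larger number $\phi(z)/(1-\beta)$. Neither error decreases with further computation.

One could instead look for a convex set $U$ close to $F_N$. If $\mathbb H(U,F_N)\le\delta$, then $\operatorname{conv}F_N$ lies within $\delta$ of $U$, and hence within $2\delta$ of $F_N$. Therefore

$$\mathbb H(U,F_N)\ge\tfrac12\,\mathbb D(\operatorname{conv}F_N,F_N).$$

By Propositions 2.1 and 2.2, smoothing with a fixed $\tau>\tau_*$ attains the best possible order among all convex approximations of $F_N$.

## C Proofs

### C.1 Proof of Proposition 2.1

The letters $c,C$ denote positive constants that may change from line to line. A *slab* is the region between two parallel hyperplanes.

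**Assumption C.1.** The density $p$ is positive and $C^1$, with $p+|\nabla p|\le Ce^{-c|\xi|}$. For every $\theta\ne0$, $\Pi(\xi\cdot\theta\le0)<\beta$. Finally, $A>0$ on $T$.

Differentiation under the integral shows that $G$ is $C^2$ away from $0$, with $x\cdot\nabla G(x)=-\nu_x(\mathbb R^d)<0$. Thus $F$ is compact, and $\partial F=\{G=\beta\}$ is a $C^2$ radial graph over the sphere. The one- and two-dimensional orthogonal projections of $\Pi$ have uniformly bounded densities.

**Assumption C.2.** The chain $(\xi_i)_{i\ge0}$ has an absolutely continuous initial law, invariant law $\Pi$, and kernel $P(\xi,\cdot)=r(\xi)\delta_\xi+Q(\xi,\cdot)$, where:

1. $r$ is continuous and $\sup r<1$;
2. $Q(\xi,S)\le C\operatorname{width}(S)$ for every $\xi$ and every slab $S$;
3. $P$ has norm less than one on the mean-zero functions in $L^2(\Pi)$.

By absolute continuity, we may assume that the chain is stationary. Put

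$$S(f)=\frac1N\sum_{i=1}^Nf(\xi_i)-\Pi f.$$

Hoeffding's inequality for Markov chains (Fan et al., 2021) states that

$$\mathbb P\big(|S(f)|>t\|f\|_\infty\big)\le2e^{-cNt^2},\tag{1}$$

with $c$ depending only on the norm in item 3. We write "w.h.p." for "with probability tending to one".

In applications of the lemmas, test functions are bounded by $C(1+|\xi|^2)$ and are understood to be multiplied by $\mathbb I\{|\xi|\le\log^2N\}$. W.h.p. this changes no sample average, and it changes $\Pi$-integrals by less than any power of $1/N$. Fix a closed annulus $\mathcal A$, centred at $0$ and excluding $0$, with $\partial F$ in its interior. Call a point *near* $\partial F$ if its distance from $\partial F$ is $O(h^{3/2})$.

**Lemma C.1.** *(a) Suppose that $H$ is $C^2$ around $\Gamma=\{H=\beta\}$, that $\Gamma$ meets every ray from $0$ once, and that $x\cdot\nabla H<0$ on $\Gamma$. The body bounded by $\Gamma$ is convex if and only if $u^T\nabla^2H(x)u\le0$ for all $x\in\Gamma$ and all tangent $u$. In particular, $F$ is strictly convex.*

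*(b) For $x,y$ near $\partial F$,*

$$D(x,y):=G(x)+\nabla G(x)\cdot(y-x)-G(y)\ge c|y-x|^2-Ch^3.$$

*Proof.* (a) The gauge $\psi$ of the body is $C^2$ away from $0$. On $\Gamma$, it satisfies $\nabla^2\psi(x)x=0$ and, for tangent $u$,

$$u^T\nabla^2\psi\,u=\frac{u^T\nabla^2H\,u}{x\cdot\nabla H}.$$

This proves the criterion. Since $A>0$, the boundary of $F$ contains no segment.

(b) Put $z=y-x$. By compactness,

$$-z^T\nabla^2G(x)z\ge c|z|^2-C(\nabla G(x)\cdot z)^2.$$

Also $|\nabla G(x)\cdot z|\le C(h^{3/2}+|z|^2)$, because $G(y)-G(x)=O(h^{3/2})$. Taylor's formula now gives the claim when $|z|$ is below a small constant. For larger $|z|$, strict convexity and compactness bound $D$ below by a positive constant. ∎

The next lemma contains the probabilistic work. It combines two standard tools, martingale approximation and a truncated second moment. Put $b=\log^5N$. Call $f$ a *slab function* if $|f|\le b$ and $f$ is supported in a slab of width at most $bh$. Write $v(f)=h^{-1}\Pi(wf^2)$.

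**Lemma C.2.** *Let $s>0$. Let $\mathcal F_N$ be a family of $m\le N^{s+o(1)}$ slab functions with $v(f)$ uniformly bounded.*

*(a) Uniformly over $\mathcal F_N$, we have $|S(f)|\le h^2\big(\sqrt{2s\,v(f)}+o_P(1)\big)$.*

*(b) Suppose also that $m=N^{s+o(1)}$, that $v(f)\to v>0$ uniformly, and that $\Pi|ff'|\le h/\log^2N$ for distinct $f,f'$. Then $h^{-2}\max_fS(f)\to\sqrt{2sv}$ in probability.*

*Proof.* **Martingale approximation.** Put $g=f/(1-r)$. Then $f=g-Pg+Qg$ and $\Pi f=\Pi(Qg)$. Also $|g|\le Cb$, and both $Q|g|$ and $\Pi|g|$ are at most $Cb^2h$. With martingale differences $\Delta_i=g(\xi_i)-Pg(\xi_{i-1})$,

$$NS(f)=\sum_{i=1}^N\Delta_i+Pg(\xi_0)-Pg(\xi_N)+NS(Qg).$$

Since $(1-r^2)g^2=wf^2$,

$$\mathbb E\Delta_i^2=\Pi g^2-\Pi(rg+Qg)^2=h\,v(f)+O(b^4h^2).$$

Let primes refer to a second function $f'$. The bounds $|\Delta_i|\le|g(\xi_i)|+|g(\xi_{i-1})|+Cb^2h$ and $P|g|\le|g|+Cb^2h$ give

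$$\mathbb E|\Delta_i\Delta_i'|\le C\,\Pi|ff'|+O(b^4h^2).$$

Write $\mathbb E_i$ for expectation given $\xi_0,\dots,\xi_{i-1}$, and put $X_f=\sum_i\Delta_i/(Nh^2)$. Apply (1), with $t=N^{-1/2}\log N$, to $Qg$ and to the functions of $\xi_{i-1}$ given by $\mathbb E_i\Delta_i^2$ and $\mathbb E_i|\Delta_i\Delta_i'|$. We obtain an event $E_N$, with $\mathbb P(E_N^c)\le e^{-c\log^2N}$, on which

$$h^{-2}S(f)=X_f+o(1),\qquad\sum_i\mathbb E_i\Delta_i^2=Nh\,(v(f)+o(1)),\tag{2}$$

and, in case (b),

$$\sum_i\mathbb E_i|\Delta_i\Delta_i'|\le CNh/\log^2N\qquad(f\ne f').\tag{3}$$

The errors are uniform and deterministic.

Define $L_f(t)=\prod_i e^{th\Delta_i}/\mathbb E_ie^{th\Delta_i}$, which has mean one. For bounded $t$ we have $|th\Delta_i|=o(1)$, so

$$\log\mathbb E_ie^{th\Delta_i}=(\tfrac12+o(1))\,t^2h^2\,\mathbb E_i\Delta_i^2.$$

Since $Nh^3=\log N$, on $E_N$

$$L_f(t)=N^{tX_f-t^2v(f)/2+o(1)}.\tag{4}$$

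**Part (a).** Fix $\eta>0$. Take $y=\sqrt{2(s+\eta)(v(f)+\eta)}$ and $t=\pm y/(v(f)+\eta)$. Markov's inequality and (4) give

$$\mathbb P(E_N,\ |X_f|\ge y)\le N^{-s-\eta+o(1)}.$$

Sum over $f$, and then let $\eta\downarrow0$.

**Part (b).** Set all martingale differences to zero from the first index at which a partial sum in (3) would exceed its stated bound, or a partial sum of $\mathbb E_i\Delta_i^2$ would exceed $2vNh$. This rule is predictable and changes nothing on $E_N$. Now $L_f(t)^2\le N^CL_f(2t)$ everywhere. By Cauchy–Schwarz, $\mathbb E[L_f(t);E_N^c]\to0$.

The numbers $a_i=\mathbb E_ie^{th\Delta_i}$ and $a_i'$ are at least one, so

$$\begin{aligned}\mathbb E_ie^{th(\Delta_i+\Delta_i')}&=a_i+a_i'-1+\mathbb E_i\big[(e^{th\Delta_i}-1)(e^{th\Delta_i'}-1)\big]\\&\le a_ia_i'\big(1+Ch^2\,\mathbb E_i|\Delta_i\Delta_i'|\big).\end{aligned}$$

The product $L_fL_{f'}$, divided by the accumulated bracketed factors, is therefore a supermartingale. By (3),

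$$\mathbb E[L_f(t)L_{f'}(t)]\le e^{C/\log N}\qquad(f\neq f').$$

Choose $t,\eta>0$ with $t^2v/2+t\eta<s$, and put

$$Y_f=L_f(t)\,\mathbb I\{E_N,\ |X_f-tv|\le\eta\}.$$

On $E_N\cap\{\pm(X_f-tv)>\eta\}$, formula (4) gives $L_f(t)\le L_f(t\pm\eta/v)\,N^{-\eta^2/(2v)+o(1)}$. Hence $\mathbb EY_f\to1$ uniformly. Also $Y_f\le N^{t^2v/2+t\eta+o(1)}=o(m)$.

It follows that $Y=\sum_fY_f$ satisfies $\mathbb EY\sim m$ and $\mathbb EY^2\le(1+o(1))m^2$. Thus $\mathbb P(Y>0)\to1$, and $\max_fX_f\ge tv-\eta$ w.h.p. Let $t\uparrow\sqrt{2s/v}$ and $\eta\downarrow0$, and combine with (a). ∎

Write $Z_N=G_N-G$ and $I_x(\xi)=\mathbb I\{\xi\cdot x\le1\}$.

**Lemma C.3.** *There is a constant $C$ such that, for every fixed $\delta\in(0,1]$, w.h.p. the following hold for all $x,y\in\mathcal A$:*

$$|Z_N(x)|\le Ch^{3/2},\tag{5}$$

$$|Z_N(x)-Z_N(y)|\le C\sqrt\delta\,h^2\quad\text{if }|x-y|\le\delta h,\tag{6}$$

$$|Z_N(x)-Z_N(y)|\le Ch(h+|x-y|).\tag{7}$$

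*Proof.* We have $|I_x-I_y|\le\mathbb I\{|\xi\cdot y-1|\le|x-y||\xi|\}$. By Assumption C.1, this event has probability at most $C|x-y|$. On an $N^{-1}$-net of $\mathcal A$, (5) follows from (1), and (6) follows from Lemma C.2(a) with $s=2d$.

For a net point $y$, the slab function $\mathbb I\{|\xi\cdot y-1|\le|\xi|/N\}$ dominates $|I_x-I_y|$ whenever $|x-y|\le1/N$. Its mean is $O(1/N)$. By Lemma C.2(a), its sample average is $o_P(h^2)$, uniformly in $y$. This extends (5) and (6) to $\mathcal A$.

For (7), apply (6) along a path in $\mathcal A$ of length at most $C|x-y|$. ∎

Since $\delta$ is arbitrary in (6), uniformly over $x,x+z\in\mathcal A$ with $|z|=O(h^{3/2})$,

$$G_N(x+z)=G_N(x)+\nabla G(x)\cdot z+o_P(h^2).\tag{8}$$

**Lemma C.4.** *Let $f=\sum_{i=0}^d\lambda_iI_{x+hu_i}-I_x$. Uniformly over $x\in\partial F$, probability vectors $\lambda$ and bounded $u_i$,*

$$v(f)\le\tfrac12\sum_i\lambda_iM_1(x,u_i)+\tfrac12M_1\Big(x,\sum_i\lambda_iu_i\Big)+o(1).$$

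*For $f=\frac12(I_{x+hu}+I_{x-hu})-I_x$, we have $v(f)=\frac12M_1(x,u)+o(1)$.*

*Proof.* Substitute $\xi=\zeta-htx/|x|^2$ with $\zeta\cdot x=1$, so that $d\xi=h\,dt\,d\sigma(\zeta)/|x|$. Then $I_{x+hu}(\xi)=\mathbb I\{\xi\cdot u\le t\}$, and $f$ vanishes unless $|t|\le C|\zeta|$. Dominated convergence gives

$$v(f)=\iint\Big(\sum_i\lambda_i\mathbb I\{\zeta\cdot u_i\le t\}-\mathbb I\{0\le t\}\Big)^2dt\;w(\zeta)\,\nu_x(d\zeta)+o(1).$$

The argument applies along every convergent sequence of parameters, so the error is uniform.

Let $Y,Y'$ be independent, each equal to $\zeta\cdot u_i$ with probability $\lambda_i$. Expanding the square shows that the inner integral is $\mathbb E|Y|-\frac12\mathbb E|Y-Y'|$. By Jensen's inequality,

$$\mathbb E|Y-Y'|\ge\mathbb E|Y-\mathbb EY|\ge\mathbb E|Y|-|\mathbb EY|.$$

Both inequalities are equalities for a symmetric two-point law. ∎

This lemma is the reason the constant is explicit in every dimension: to leading order, no combination of $d+1$ designs is worse than a midpoint of two.

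*Proof of Proposition 2.1.* Put $s=(d-1)/3$. We use the identity

$$\max_{a\ge0}\Big\{\sqrt s\,(\Lambda a)^{1/4}-\frac a2\Big\}=\Big(\frac{27s^2\Lambda}{128}\Big)^{1/3},\tag{9}$$

where the maximum is attained at $a_*=(s^2\Lambda/16)^{1/3}$. For $\Lambda=M_1^2/A$, the right side equals $\kappa$.

**Upper bound.** The function $G_N$ is upper semicontinuous and non-increasing along rays. By (5) and the convexity of $F$, w.h.p. $F_N$ is compact, and all points of $\partial F_N$ and of $(\operatorname{conv}F_N)\setminus F_N$ are near $\partial F$.

Let $x\in(\operatorname{conv}F_N)\setminus F_N$. Write $x=\sum_{i=0}^d\lambda_iy_i$ with $y_i$ extreme points of the hull. These lie in $\partial F_N\subset F_N$. Put $z_i=y_i-x$. Since $\sum\lambda_iz_i=0$,

$$0<\beta-G_N(x)\le\sum_i\lambda_iB_i,\qquad B_i:=Z_N(y_i)-Z_N(x)-D(x,y_i).$$

By (7) and Lemma C.1(b), $B_i\le Ch^2-c|z_i|^2$. Hence $\sum\lambda_i|z_i|^2\le Ch^2$.

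Fix a large $R$. The indices with $|z_i|>Rh$ have $B_i\le0$, and they contribute at most $Ch/R$ to $\sum\lambda_i|z_i|$. Set $u_i=0$ for these indices and $u_i=z_i/h$ for the others. Then $|u_i|\le R$, $|\sum\lambda_iu_i|\le C/R$, and

$$\beta-G_N(x)\le\sum_i\lambda_i\big[Z_N(x+hu_i)-Z_N(x)-D(x,x+hu_i)\big].\tag{10}$$

The normal component of each $u_i$ is $O(h^{1/2})$, as in the proof of Lemma C.1(b). We can therefore make three replacements:

- $x$ by the closest point $x'$ of an $(h/\log N)$-net of $\partial F$;
- each $u_i$ by the closest point $u_i'$ of a $(1/\log N)$-net of the radius-$R$ tangent ball at $x'$;
- $\lambda$ by the closest point $\lambda'$ of a $(1/\log N)$-net of the simplex.

The number of possible replacements is $N^{s+o(1)}$. By (6), (7) and Taylor's formula, the right side of (10) equals $S(f)-h^2a/2+o_P(h^2)$, where

$$f=\sum\lambda_i'I_{x'+hu_i'}-I_{x'},\qquad a=\sum\lambda_i'A(x',u_i')\ge0.$$

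Let $\Lambda$ be the maximum of $M_1(x',u)^2/A(x',u)$ over unit tangent vectors $u$. Lemma C.4 and Cauchy–Schwarz give $v(f)\le\frac12\sqrt{\Lambda a}+C/R+o(1)$. Lemma C.2(a) and (9) now yield, uniformly in $x$,

$$h^{-2}\big(\beta-G_N(x)\big)\le\max_{u:(x',u)\in T}\kappa(x',u)+CR^{-1/2}+o_P(1).\tag{11}$$

Here $C$ does not depend on $R$, which is arbitrarily large.

**Lower bound.** Fix $(x_*,u_*)\in T$ and put $\Lambda=M_1(x_*,u_*)^2/A(x_*,u_*)$. Let $u$ be the positive multiple of $u_*$ with $A(x_*,u)=a_*$.

Choose $N^{s+o(1)}$ points $x_j\in\partial F$ within $1/\log N$ of $x_*$, separated by at least $hb^5$. Choose tangent vectors $u_j$ at $x_j$ that converge uniformly to $u$, and put

$$f_j=\tfrac12(I_{x_j+hu_j}+I_{x_j-hu_j})-I_{x_j}.$$

Then $\Pi f_j=-h^2(a_*/2+o(1))$ and $v(f_j)\to\frac12\sqrt{\Lambda a_*}$.

The slab supporting $f_j$ has normal $x_j$. Two distinct normals make an acute angle of at least $chb^5$. Since the two-dimensional projections of $\Pi$ have bounded densities,

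$$\Pi|f_jf_l|\le Cb^2\,\frac{(bh)^2}{hb^5}=\frac{Ch}{b}.\tag{12}$$

By Lemma C.2(b) and (9), for some random index $j$ the points $y_\pm=x_j\pm hu_j$ satisfy

$$\tfrac12\big(G_N(y_+)+G_N(y_-)\big)-G_N(x_j)=h^2\big(\kappa(x_*,u_*)+o_P(1)\big).$$

We now move $y_\pm$ into $F_N$. Fix $\eta>0$ and put

$$n=\frac{\nabla G(x_j)}{|\nabla G(x_j)|^2},\qquad t_\pm=\beta-G_N(y_\pm)+\eta h^2.$$

By (5), $t_\pm=O(h^{3/2})$ w.h.p. Also $\nabla G(y_\pm)\cdot n=1+O(h)$. So (8) shows that w.h.p. both points $y_\pm+t_\pm n$ lie in $F_N$. Their midpoint $x$ tends to $x_*$, and (8) at $x_j$ gives

$$h^{-2}\big(\beta-G_N(x)\big)=\kappa(x_*,u_*)-\eta+o_P(1).\tag{13}$$

Relations (11) and (13) prove the second limit. Finally, (8) and (11) imply that, uniformly on $(\operatorname{conv}F_N)\setminus F_N$,

$$\operatorname{dist}(x,F_N)=\frac{\beta-G_N(x)}{|\nabla G(x)|}+o_P(h^2).$$

Together with (11) and (13), this proves the first limit. ∎

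### C.2 Proof of Proposition 2.2

Write $H=G_{N,\varepsilon}$, and let $\bar H$ be its mean. For $\varepsilon<1$,

$$H(x)=\int k(t)\,G_N\Big(\frac{x}{1-\varepsilon t}\Big)dt,\qquad \bar H(x)=\int k(t)\,G\Big(\frac{x}{1-\varepsilon t}\Big)dt.$$

Thus $H$ is non-increasing along rays. Uniformly on $\mathcal A$, we have $\nabla^2\bar H\to\nabla^2G$ and $\nabla\bar H-\nabla G=O(h)$. Since $k$ is even, $\bar H-G=O(h^2)$. Applying (7) on a slightly larger annulus gives, w.h.p.,

$$\sup_{\mathcal A}|H-G_N|\le Ch^2.\tag{14}$$

For unit vectors $u$, define

$$e_{x,u}(\xi)=k\Big(\frac{1-\xi\cdot x}{\varepsilon}\Big)(u\cdot\xi),\qquad f_{x,u}(\xi)=k'\Big(\frac{1-\xi\cdot x}{\varepsilon}\Big)(u\cdot\xi)^2.$$

These are slab functions with bounded $v$, and

$$u\cdot\nabla(H-\bar H)(x)=-\varepsilon^{-1}S(e_{x,u}),\qquad u^T\nabla^2(H-\bar H)(x)u=\varepsilon^{-2}S(f_{x,u}).$$

The substitution in Lemma C.4 gives, uniformly,

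$$v(f_{x,u})=\tau\|k'\|_2^2M_4(x,u)+o(1).\tag{15}$$

After truncation, both families are Lipschitz in $(x,u)$ with constant at most $N$. Their suprema can therefore be bounded on an $N^{-2}$-net by Lemma C.2(a). The first family gives $\sup_{\mathcal A}|\nabla H-\nabla G|=O_P(h)$.

For the second family, suppose that $|x-x'|\le2h/\log N$ and $|u-u'|\le2/\log N$. Then $f_{x,u}-f_{x',u'}$ is again a slab function. It is bounded by $C(1+|\xi|^3)/\log N$ and vanishes outside two slabs of width $O(h)$, so its $v$ tends to zero. Hence, uniformly over such pairs,

$$S(f_{x,u})-S(f_{x',u'})=o_P(h^2).\tag{16}$$

W.h.p., $x\cdot\nabla H\le-c$ on $\mathcal A$. By (5) and (14), $\Gamma=\{H=\beta\}$ is then a $C^2$ radial graph near $\partial F$. On each ray, the tangent spaces of $\Gamma$ and $\partial F$ differ by $O_P(h)$.

Let $\Theta_N$ be the maximum of $u^T\nabla^2H(x)u$ over $x\in\Gamma$ and unit tangent vectors $u$. By (16),

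$$\Theta_N=\max_{T}\big\{\varepsilon^{-2}S(f_{x,u})-A(x,u)\big\}+o_P(1).$$

We claim that, in probability,

$$\Theta_N\to\max_T\left\{\sqrt{\frac{2s\,\|k'\|_2^2\,M_4(x,u)}{\tau^3}}-A(x,u)\right\},\qquad s=\frac{d-1}{3}.\tag{17}$$

For the upper bound, (16) reduces $T$ to a net of $N^{s+o(1)}$ pairs. Apply Lemma C.2(a) and (15).

For the lower bound, let $(x_*,u_*)$ attain the maximum in (17). Choose $hb^5$-separated points $x_j$ around $x_*$ as in Section C.1, with unit tangent vectors $u_j\to u_*$. The functions $f_{x_j,u_j}$ satisfy (12), so Lemma C.2(b) applies. This proves (17).

The limit in (17) is negative when $\tau>\tau_*$ and positive when $\tau<\tau_*$. By Lemma C.1(a), w.h.p. $F_{N,\varepsilon}$ is convex exactly when $\Theta_N\le0$. This proves the threshold.

Lastly, (14) and the bound $x\cdot\nabla H\le-c$ show that the radial functions of $F_{N,\varepsilon}$ and $F_N$ differ uniformly by $O_P(h^2)$. This gives the Hausdorff bound. ∎

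### C.3 Proof of Proposition 2.3

The sampling identity (18) below follows the method of Clarkson (1993) and Gärtner and Welzl (2001). A continuous version of such counts appears in Wagner and Welzl (2001). We apply the identity inside a cone, which lets us pass from an average over confidence levels to a single level.

Let $V(x)=\#\{i:\xi_i\cdot x>1\}$ and $j_N=\lfloor(1-\beta)N\rfloor$, so that $F_N=\{V\le j_N\}$. Almost surely, any $d$ of the vectors $\gamma,\xi_1,\xi_2,\dots$ are linearly independent, and no $d+1$ constraints are active at one point. For a set $B$ of $d$ indices, let $x_B$ be the point where all its constraints are active. Call $B$ *blocking* if $\gamma\in\operatorname{cone}(\xi_i:i\in B)$.

**Local minimizers.** These are exactly the points $x_B$ with $B$ blocking and $V(x_B)=j_N$.

Indeed, close to such a point the violated constraints remain violated. Feasibility then forces the constraints in $B$, and these prevent improvement.

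Conversely, a local minimizer is optimal for the linear program formed by the constraints it satisfies. By linear programming duality and general position, its active set is a blocking set of size $d$. If $V<j_N$ there, dropping one active constraint would permit a feasible local improvement.

**A one-sided bound.** Let $X$ be the intersection of $\mathcal C$ with a closed ball about $0$ that contains $F$ in its interior. The Glivenko–Cantelli theorem for half-spaces gives $\sup_x|G_N-G|\to0$ almost surely, so $F_N$ eventually lies in that ball. Put

$$m_j=\#\{B\text{ blocking}:x_B\in X,\ V(x_B)=j\}.$$

We must find the limit of $m_{j_N}/N^{d-1}$.

For $I\subset\{1,\dots,N\}$, let $x(I)$ be the lexicographic maximizer of $(\gamma\cdot x,x_1,\dots,x_d)$ over $X$ under the constraints in $I$. Call $B$ a *basis* if no proper subset of $B$ has the same maximizer. By convexity, every constraint in a basis is active, so $|B|\le d$.

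By independence, almost surely no constraint outside $B$ is active at $x(B)$. Hence every $I$ contains exactly one basis $B$ with $x(B)=x(I)$. A basis $B$ plays this role precisely when $B\subset I$ and $I$ contains no constraint violated at $x(B)$. Including each index in $I$ independently with probability $1-y$ gives

$$\sum_{B\text{ basis}}(1-y)^{|B|}\,y^{V(x(B))}=1,\qquad0<y<1.\tag{18}$$

Each $x_B$ has a density, so almost surely it avoids $\partial X$. The bases of size $d$ are therefore exactly the blocking sets with $x_B\in X$. Dividing (18) by $(1-y)^{d-1}$ yields

$$(1-y)\sum_jm_jy^j=(1-y)^{1-d}-\sum_{B\text{ basis},\,|B|<d}(1-y)^{|B|-d+1}\,y^{V(x(B))}.$$

The last sum has non-negative power-series coefficients. Consequently, for $1\le j\le N$,

$$m_j-m_{j-1}\le\binom{j+d-2}{d-2}\le(N+d)^{d-2}.\tag{19}$$

**Averaging over levels.** In the coordinate $x=x_B$, the affine Blaschke–Petkantschin formula reads

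$$d\xi_1\cdots d\xi_d=|\det(\zeta_1,\dots,\zeta_d)|\,\prod_{i=1}^d\frac{d\sigma(\zeta_i)}{|x|}\;dx,\qquad\zeta_i\cdot x=1.$$

By the strong law for U-statistics, for each Borel set $U$,

$$N^{-d}\,\#\{B\text{ blocking}:x_B\in U\}\to\int_U\rho\,dx\quad\text{almost surely}.$$

Apply this to the sets $X\cap\{\beta_1\le G\le\beta_2\}$ with rational $\beta_1,\beta_2$. Since $V/N\to1-G$ uniformly, for small $\eta>0$ we obtain

$$N^{-d}\sum_{j_N\le j\le j_N+\eta N}m_j\to\int_{X\cap\{\beta-\eta\le G\le\beta\}}\rho\,dx.$$

The function $\rho$ is continuous away from $0$, by dominated convergence. By the coarea formula, the last integral equals $\eta(L+o(1))$ as $\eta\downarrow0$, where $L=\int_{\partial F\cap\mathcal C}\rho/|\nabla G|\,d\sigma$. The same limit statement holds for the sum over $j_N-\eta N\le j\le j_N$.

By (19), $m_{j_N}$ is at least the average over the upper range minus $C\eta N^{d-1}$. It is also at most the average over the lower range plus $C\eta N^{d-1}$. Letting $N\to\infty$ and then $\eta\downarrow0$ gives $m_{j_N}/N^{d-1}\to L$.

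It remains to identify where $\rho>0$. Since $\zeta_i\cdot x=1$, the vector $\gamma$ lies in $\operatorname{cone}(\zeta_1,\dots,\zeta_d)$ if and only if $\gamma\cdot x>0$ and $\gamma/(\gamma\cdot x)\in\operatorname{conv}(\zeta_1,\dots,\zeta_d)$. Because $p>0$, this set of tuples has positive measure exactly when $\gamma\cdot x>0$. ∎
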